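\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{\underline{#1:}}\ }
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The maximum probability and R\'enyi entropy of\\ ultra log-concave random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Among ultra log-concave random vectors in $\N^d$ with a given mean, the product Poisson law has the largest Shannon entropy and, if the mean is integral, the smallest maximum probability. Aravinda (2025) observed that the second property can fail for other means. For every mean vector with positive entries and every order $1<\alpha\le\infty$, we determine the largest R\'enyi entropy of order $\alpha$ up to an additive error $O\big(\frac{\alpha}{\alpha-1}\log^2(3d)\big)$. In particular, the smallest maximum probability equals an explicit product up to a quasi-polynomial factor, and the Poisson law can miss it by an exponential factor. The near-extremal laws are explicit Gibbs measures. For suitable means, strongly Rayleigh laws all miss the smallest maximum probability by a factor $\exp(d^c)$.
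\end{abstract}

\section{Introduction}

Let $\N=\{0,1,2,\dots\}$. We call a non-negative sequence $w$ \textit{log-concave} if it has no internal zeros and $w(k)^2\ge w(k-1)w(k+1)$. A mass function $p$ on $\N$ is \textit{ultra log-concave} (ULC) if $k!\,p(k)$ is log-concave. Poisson laws and Bernoulli sums are the basic examples, and the notion plays a central role in the theory of negative dependence \cite{Pem,BBL}.

In several variables, the definition uses the Lorentzian polynomials of Br\"and\'en and Huh \cite{BH}. For $x\in\N^d$, write $|x|=\sum_i x_i$ and $x!=\prod_i x_i!$. A random vector $X$ in $\N^d$ with mass function $p$ is \textit{ULC} if, for every $m\in\N$, the polynomial
\begin{equation}\label{hom}
P_m(z_0,z)=\sum_{|x|\le m}p(x)\,z^x\,\frac{z_0^{m-|x|}}{(m-|x|)!}
\end{equation}
is Lorentzian or zero. For $d=1$ this is the notion above. Suppose that the support is downward closed, and put $f(x)=x!\,p(x)$. By \cite[Theorem 3.2]{ALOV} and a Schur complement, the definition then says that the matrices
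\begin{equation}\label{local}
\left(1-\frac{f(x)\,f(x+e_i+e_j)}{f(x+e_i)\,f(x+e_j)}\right)_{i,j},
\end{equation}
indexed by those $i$ with $f(x+e_i)>0$, are positive semidefinite. This is the definition of Chen and Wang \cite{CW}, who showed that it is equivalent to strong log-concavity of the generating function in the sense of Gurvits \cite{G}. Our class also contains all \textit{strongly Rayleigh} vectors, meaning those whose generating function is a real stable polynomial. Among these are the finite sums of independent vectors with values in $\{0,e_1,\dots,e_d\}$.

We ask how spread out a ULC vector with a given mean can be. Let $M(X)=\max_x p(x)$. For $1<\alpha\le\infty$, the \textit{R\'enyi entropy of order $\alpha$} is
$$H_\alpha(X)=-\alpha'\log\|p\|_\alpha,\qquad \alpha'=\frac{\alpha}{\alpha-1},$$
with $\infty'=1$, so that $H_\infty(X)=-\log M(X)$. We write $\pi_a$ for the Poisson mass function with mean $a$, and $\pi_\mu(x)=\prod_i\pi_{\mu_i}(x_i)$ for a vector $\mu$.

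The Poisson law is known to be extremal at the two ends of this scale. It maximizes the Shannon entropy ($\alpha\downarrow1$), by Johnson \cite{J} for $d=1$ and by Chen and Wang \cite{CW} in higher dimensions. If the mean $\mu$ is integral, then $\PP\{X=\mu\}\ge\pi_\mu(\mu)$, and therefore
\begin{equation}\label{JMNS}
M(X)\ge\max_x\pi_\mu(x).
\end{equation}
For $d=1$ this is a theorem of Jakimiuk, Murawski, Nayar and S{\l}obodianiuk \cite{JMNS}, and for all $d$ it follows from the capacity inequality of Gurvits \cite{G}. Outside these cases, the Poisson law can fail to be extremal already for $d=1$. This was shown for small means in \cite{MM}, and Aravinda \cite{A} found truncated Poisson laws with mean in $(1,2)$ that violate \eqref{JMNS}. For means close to a lattice point, lower bounds on the probability of that point under a strongly Rayleigh law were obtained in \cite{GKL}; see also \cite{GL}.

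Our main result says what replaces the Poisson value, for all means and all orders $\alpha>1$. For $a>0$, define
\begin{equation}\label{defh}
h_\alpha(a)=-\alpha'\min_{y\in\R}\ \log\big\|\big(\pi_a(k)\,e^{y(k-a)}\big)_{k\in\N}\big\|_\alpha .
\end{equation}
The choice $y=0$ would give the R\'enyi entropy of $\pi_a$.

\begin{theorem}\label{main}
Let $d\ge1$, $\mu\in(0,\infty)^d$ and $1<\alpha\le\infty$. Every ULC random vector $X$ with mean $\mu$ satisfies
\begin{equation}\label{upper}
H_\alpha(X)\le\sum_{i=1}^d h_\alpha(\mu_i).
\end{equation}
Conversely, there is a ULC random vector $X$ with mean $\mu$ and support $\N^d$ such that
\begin{equation}\label{lower}
H_\alpha(X)\ge\sum_{i=1}^d h_\alpha(\mu_i)-221\,\alpha'\log^2(3d).
\end{equation}
\end{theorem}

For $\alpha=\infty$ the answer has a closed form. Write $\mu_i=k_i+\theta_i$ with $k_i\in\N$ and $0\le\theta_i<1$, and set
$$\Pi(\mu)=\prod_{i=1}^d\pi_{\mu_i}(k_i)^{1-\theta_i}\,\pi_{\mu_i}(k_i+1)^{\theta_i}
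=\prod_{i=1}^d\Big(\frac{\mu_i}{k_i+1}\Big)^{\theta_i}\cdot\max_x\pi_\mu(x).$$

\begin{corollary}\label{cor}
For every $\mu\in(0,\infty)^d$, with the infimum taken over ULC vectors of mean $\mu$,
$$\Pi(\mu)\le\inf_X M(X)\le e^{221\log^2(3d)}\,\Pi(\mu).$$
\end{corollary}

\begin{remark}
\begin{enumerate}
\item Inequality \eqref{upper} contains both known cases. For integral $\mu$ and $\alpha=\infty$ it is \eqref{JMNS}. As $\alpha\downarrow1$, $h_\alpha(a)$ tends to the Shannon entropy of $\pi_a$, by \eqref{hA} below.
\item We have $h_\alpha(a)>H_\alpha(\pi_a)$ unless $\alpha=\infty$ and $a$ is an integer (Fact III). Thus the small violation found in \cite{A} becomes exponential in high dimension. For example, if all $\mu_i=3/2$, the best constant that can be inserted on the right of \eqref{JMNS} is $(3/4)^{d/2}e^{O(\log^2(3d))}$.
\end{enumerate}
\end{remark}

Our second theorem shows that an error term growing with $d$ is needed. It also shows that the familiar negatively dependent laws cannot be used to prove \eqref{lower}.

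\begin{theorem}\label{second}
There is a universal constant $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $\mu_1=\dots=\mu_d\in[\frac54,\frac74]$, then every ULC vector $X$ with mean $\mu$ satisfies $M(X)\ge c\sqrt d\;\Pi(\mu)$.
\item[(ii)] For every sufficiently large $d$, there is $\mu\in[\frac54,\frac74]^d$ such that every strongly Rayleigh vector $X$ with mean $\mu$ satisfies $M(X)\ge\exp(d^c)\,\Pi(\mu)$.
\end{enumerate}
\end{theorem}

By (i), the worst-case error in Theorem \ref{main} for $\alpha=\infty$ has order between $\log d$ and $\log^2d$. We do not determine its exact order, nor the exact optimum in a fixed dimension.

Inequality \eqref{upper} is proved in Section \ref{sec:upper} by adapting the capacity method of \cite{G}, together with a comparison in the convex order. For strongly Rayleigh vectors and $\alpha=\infty$, it can also be read off from the inner product inequality of Anari and Oveis Gharan \cite{AO}. The main new step is the matching construction in Section \ref{sec:example}. Theorem \ref{second} is proved in Section \ref{sec:error}.

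\section{The upper bound}\label{sec:upper}

We use the following results of \cite{BH}, and count the zero polynomial as Lorentzian.
\begin{itemize}
\item The polynomial $\sum_k\binom mk w(k)s^kt^{m-k}$ is Lorentzian if and only if $w$ is log-concave (Example 2.26). Homogeneous real stable polynomials with non-negative coefficients are Lorentzian (Proposition 2.2).
\item Lorentzian polynomials are log-concave on the positive orthant. They are preserved by partial derivatives, non-negative linear substitutions and products (Theorems 2.30 and 2.10, Corollary 2.32).
\item A homogeneous linear operator $T$ on polynomials of degree at most $m$ in each variable preserves the Lorentzian property if its symbol $T\big[\prod_j(z_j+u_j)^m\big]$ is Lorentzian (Theorem 3.2).
\end{itemize}
Consequently, if $w$ is log-concave, the operator $z_i^k\mapsto w(k)z_i^k$ preserves the Lorentzian property. Let $\mathcal U$ be the set of summable functions $p:\N^d\to[0,\infty)$, with $d$ arbitrary, for which all the polynomials \eqref{hom} are Lorentzian.

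\head{Fact I}
\begin{enumerate}
\item[(a)] The class $\mathcal U$ is closed under multiplication by $w(x_i)$ or $w(|x|)$ for bounded log-concave $w$. It is also closed under replacing two coordinates by their sum, and under fixing the value of a coordinate and deleting it.
\item[(b)] If $p\in\mathcal U$, then $k\mapsto k!\sum_{x:\,x_i=k}p(x)$ is log-concave for every $i$.
\item[(c)] If $X$ is ULC with mean $\mu$, then $\log\E e^{\ip tX}\le\sum_i\mu_i(e^{t_i}-1)$ for all $t\in\R^d$.
\end{enumerate}

\begin{proof}
(a) In terms of $P_m$, the first three operations are $z_i^k\mapsto w(k)z_i^k$, $z_0^k\mapsto w(m-k)z_0^k$, and the substitution $z_j=z_i$. The last one gives $\frac1{k!}\partial_i^kP_{m+k}|_{z_i=0}$.

(b) Substituting $z_j=z_0/m$ for $j\notin\{0,i\}$ shows that
$$k\mapsto k!\sum_{x:\,x_i=k,\ |x|\le m}p(x)\,\frac{(m-k)!}{(m-|x|)!\;m^{|x|-k}}$$
is log-concave. The fraction is at most $1$ and tends to $1$ as $m\to\infty$. Log-concavity passes to pointwise limits.

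(c) By (b), the generating function $g$ of $X$ is entire. On the positive orthant it is the limit of $m!\,P_m(1,z/m)$, so it is log-concave. Hence $\log g$ lies below its tangent plane at $(1,\dots,1)$.
\end{proof}

Versions of (b) and (c) appear in \cite{CW}. For Section \ref{sec:error}, we need a slightly larger class of vectors. Call $X$ \textit{admissible} if it is ULC, or if it is obtained from a ULC vector by conditioning on the values of all the sums $\sum_{i\in I_j}X_i$, where $I_1,\dots,I_r$ is a partition of the coordinates. Admissible vectors have all exponential moments.

\head{Fact II} If $p$ is the mass function of an admissible vector, $\beta>1$ and $t\in\R^d$, then for every $i$ the sequence
$$k\mapsto k!\sum_{x:\,x_i=k}p(x)\prod_{j\ne i}(x_j!)^{1-\beta}e^{t_jx_j}$$
is log-concave.

\begin{proof}
The weights are bounded and log-concave, so the ULC case follows from Fact I. In the conditioned case, say $i\in I_1$. Start with the unconditioned law and multiply it by the weights. Merge each of $I_2,\dots,I_r$ into one coordinate, fix its value and delete it. The result is a function on $\N^{I_1}$. Multiply it by the indicator of the prescribed value of $|x|$. All these steps stay within $\mathcal U$, so Fact I(b) applies.
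\end{proof}

For $\beta\ge1$ and $a\ge0$, define
$$A_\beta(a)=\inf_{t\in\R}\ \log\sum_{k\ge0}(k!)^{-\beta}e^{t(k-a)}.$$
Then $A_\beta(0)=0$ and $A_1(a)=a-a\log a$. For $a>0$, the infimum is attained at the $t$ for which the law $\nu_{\beta,a}(k)\propto(k!)^{-\beta}e^{tk}$ has mean $a$. Since $\pi_a(k)=e^{-A_1(a)}a^{k-a}/k!$, we have
\begin{equation}\label{hA}
h_\alpha(a)=\frac{\alpha A_1(a)-A_\alpha(a)}{\alpha-1}\quad(1<\alpha<\infty),\qquad h_\infty(a)=A_1(a)+\ell(a),
\end{equation}
where $\ell$ is the piecewise linear interpolation of the convex sequence $\log k!$. In particular, $\Pi(\mu)=\exp(-\sum_ih_\infty(\mu_i))$, so Corollary \ref{cor} is the case $\alpha=\infty$ of Theorem \ref{main}. We set $h_\infty(0)=0$.

\begin{lemma}\label{cap}
Let $X$ be admissible, with mass function $p$ and mean $\mu$. For all $\beta\ge1$ and $t\in\R^d$,
$$F(\beta,t):=\log\sum_xp(x)\,(x!)^{1-\beta}e^{\ip t{x-\mu}}\ \ge\ \sum_{i=1}^d\big(A_\beta(\mu_i)-A_1(\mu_i)\big).$$
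\end{lemma}

\begin{proof}
Coordinates with $\mu_i=0$ vanish identically and may be discarded. Let $W$ be the span of $\{x-\mu:p(x)>0\}$. The function $F$ depends on $t$ only through its projection onto $W$. On $W$ it has a positive definite Hessian in $t$. It is also coercive there, because $\mu$ lies in the relative interior of the convex hull of the support. So it has a unique minimizer $t_\beta\in W$.

Since $X$ has all exponential moments, $F$ and its derivatives are continuous on $[1,\infty)\times W$. Thus $\Lambda(\beta)=F(\beta,t_\beta)$ is continuous on $[1,\infty)$, and it is differentiable for $\beta>1$ by the implicit function theorem. Jensen's inequality gives $\Lambda(1)=0$.

Fix $\beta>1$. The law $q(x)\propto p(x)(x!)^{1-\beta}e^{\ip{t_\beta}x}$ has mean $\mu$. If $q_i$ denotes its $i$-th marginal, then
$$\Lambda'(\beta)=-\sum_i\sum_kq_i(k)\log k!,\qquad \frac{\partial}{\partial\beta}A_\beta(\mu_i)=-\sum_k\nu_{\beta,\mu_i}(k)\log k!.$$
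By Fact II, the ratio $q_i/\nu_{\beta,\mu_i}$ is log-concave. If two laws have the same mean and the ratio of the first to the second is log-concave, then the first is smaller in the convex order \cite{W,Y}. Since $\log k!$ is convex, $\Lambda'(\beta)\ge\sum_i\partial_\beta A_\beta(\mu_i)$. Integrating from $1$ to $\beta$ completes the proof.
\end{proof}

Letting $\beta\to\infty$ gives an extension of the inequality $\PP\{X=\mu\}\ge\pi_\mu(\mu)$ to arbitrary means.

\begin{lemma}\label{round}
Let $X$ be admissible with mean $\mu$. Let $R_1,\dots,R_d$ be independent of each other and of $X$, with $R_i\in\{\lfloor\mu_i\rfloor,\lceil\mu_i\rceil\}$ and $\E R_i=\mu_i$. Then
$$\PP\{X=R\}\ge\exp\Big(-\sum_ih_\infty(\mu_i)\Big).$$
\end{lemma}

\begin{proof}
Again we may assume that all $\mu_i>0$. Choose $\sigma_i$ so that
$$\varphi_i(k)=\log k!-\ell(\mu_i)-\sigma_i(k-\mu_i)$$
is non-negative on $\N$ and vanishes exactly on the support of $R_i$. Let $\eta_i$ be the Shannon entropy of $R_i$. On that support, $\PP\{R_i=k\}=e^{\tau_i(k-\mu_i)-\eta_i}$ for some $\tau_i$. Jensen's inequality with respect to the law of $R_i$ gives $A_\beta(\mu_i)\ge\eta_i-\beta\ell(\mu_i)$. Hence Lemma \ref{cap} with $t=(\beta-1)\sigma+\tau$ yields
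$$\sum_xp(x)\prod_ie^{-(\beta-1)\varphi_i(x_i)}\,e^{\tau_i(x_i-\mu_i)-\eta_i}\ge\prod_ie^{-\ell(\mu_i)-A_1(\mu_i)}.$$
As $\beta\to\infty$, the left side tends to $\PP\{X=R\}$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of \eqref{upper}]
For $\alpha=\infty$, combine Lemma \ref{round} with $\PP\{X=R\}\le M(X)$. For $\alpha<\infty$, choose $t$ so that $\alpha't_i$ attains the infimum defining $A_\alpha(\mu_i)$. Since $(1-\alpha)\alpha'=-\alpha$, H\"older's inequality gives
$$F(\alpha,t)\le\log\|p\|_\alpha+\frac1{\alpha'}\sum_iA_\alpha(\mu_i).$$
By Lemma \ref{cap}, $\log\|p\|_\alpha\ge\sum_i\big(A_\alpha(\mu_i)/\alpha-A_1(\mu_i)\big)$. By \eqref{hA}, this is \eqref{upper}.
\end{proof}

\section{An example: Poisson laws with frozen power sums}\label{sec:example}

In view of \eqref{defh}, we look for a ULC law with mean $\mu$ that is not much larger than $\pi_\mu(x)e^{\ip y{x-\mu}}$, for a prescribed $y\in\R^d$. Under such a law, $\ip yX$ can hardly fluctuate. Conditioning on a general linear statistic destroys ultra log-concavity. We shall instead penalize the fluctuations of all the power sums $\sum_iu_i^lX_i$, $l\ge1$, at once. With suitable weights this preserves ultra log-concavity, and it is cheap because only logarithmically many of these sums fluctuate appreciably.

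\begin{proposition}\label{flat}
Let $B\ge2$, $y\in[-B,B]^d$ and $\mu\in(0,\infty)^d$ with $|\mu|\le e^B$. There is a ULC mass function $p$ with mean $\mu$ and support $\N^d$ such that
$$p(x)\le e^{55B^2}\,\pi_\mu(x)\,e^{\ip y{x-\mu}}\qquad\text{for all }x\in\N^d.$$
\end{proposition}

The normalizing constant is controlled by the following lemma, which is proved in Section \ref{sec:ball}.

\begin{lemma}\label{ball}
Let $a_1,\dots,a_d$ be vectors of norm at most $1$ in a real Hilbert space, let $\lambda\in(0,\infty)^d$, and let $Y$ have law $\pi_\lambda$. Then
$$\E\exp\Big(-\Big\|\sum_i(Y_i-\lambda_i)a_i\Big\|^2\Big)\ge\det\Big(I+\sum_i\lambda_i\,a_i\otimes a_i\Big)^{-1}.$$
\end{lemma}

\begin{proof}[Proof of Proposition \ref{flat}]
For a parameter $z\in[-B,B]^d$, put
$$\lambda_i=\mu_ie^{z_i},\qquad u_i=\frac{y_i-z_i}{8B}\in\Big[-\frac14,\frac14\Big],\qquad a_i=\Big(\frac{u_i^l}{\sqrt l}\Big)_{l\ge1}\in\ell^2.$$
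Then $\ip{a_i}{a_j}=-\log(1-u_iu_j)$, and so $\|a_i\|^2\le\log\frac{16}{15}\le\frac1{15}$. Define
$$\xi(x)=\sum_i(x_i-\lambda_i)a_i,\qquad p_z(x)=\frac1Z\,\pi_\lambda(x)\,e^{-\|\xi(x)\|^2/2},$$
where $Z$ is the normalizing constant. For this law, the matrix \eqref{local} has entries
$$1-e^{-\ip{a_i}{a_j}}=u_iu_j .$$
It is positive semidefinite, so $p_z$ is ULC. Let $X$ have law $p_z$.

\head{Claim I} $\E e^{\|\xi(X)\|^2/2}=1/Z\le e^{3B^2}$.

\medskip
The equality is immediate. The $l$-th diagonal entry of $\sum_i\lambda_ia_i\otimes a_i$ is at most $|\lambda|16^{-l}\le e^{2B-l}$. By Lemma \ref{ball} and Hadamard's inequality,
$$\log\frac1Z\le\sum_{l\ge1}\log(1+e^{2B-l})\le\int_{-\infty}^{2B}\log(1+e^v)\,dv\le2B^2+2\le3B^2.$$
Here we used $\log(1+e^v)\le\max(v,0)+e^{-|v|}$.

\head{Claim II} For some $z\in[-B,B]^d$, the law $p_z$ has mean $\mu$.

\medskip
Define $T(z)_i=\log(\lambda_i/\E X_i)$. The map $T$ is continuous by dominated convergence, and its fixed points are exactly the $z$ for which $\E X=\mu$. The identity $(x_i+1)\pi_\lambda(x+e_i)=\lambda_i\pi_\lambda(x)$ gives
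$$\E X_i=\lambda_i\,e^{-\|a_i\|^2/2}\,\E e^{-\ip{a_i}{\xi(X)}}.$$
The last expectation lies between $\E e^{\|a_i\|\|\xi(X)\|}$ and its reciprocal. Moreover,
$$\|a_i\|\,\|\xi\|\le\frac{\|\xi\|^2}{20B}+5B\|a_i\|^2 .$$
Jensen's inequality and Claim I therefore give
$$|T(z)_i|\le\frac1{30}+\frac1{10B}\log\E e^{\|\xi(X)\|^2/2}+\frac B3\le\frac1{30}+\frac{3B}{10}+\frac B3\le B.$$
So $T$ maps the cube into itself, and Brouwer's theorem proves the claim.

\medskip
Fix $z$ as in Claim II. Since $1+z_i\le e^{z_i}$,
$$\pi_\lambda(x)=\pi_\mu(x)\,e^{\ip z{x-\mu}}\,e^{\sum_i\mu_i(1+z_i-e^{z_i})}\le\pi_\mu(x)\,e^{\ip z{x-\mu}}.$$
The first coordinate of $\xi(x)$ is $\xi_1(x)=\ip u{x-\lambda}$. By Claim I and Jensen's inequality, $\ip u{\mu-\lambda}=\E\xi_1(X)\le\sqrt6\,B$. Hence
$$-\frac{\|\xi(x)\|^2}2\le-\frac{\xi_1(x)^2}2\le32B^2+8B\,\xi_1(x)\le(32+8\sqrt6)B^2+\ip{y-z}{x-\mu}.$$
These two bounds and Claim I prove the proposition, as $3+32+8\sqrt6<55$.
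\end{proof}

To apply the proposition, we need to know the size of the minimizer in \eqref{defh}.

\head{Fact III} Let $a>0$ and $1<\alpha\le\infty$. The minimum in \eqref{defh} is attained at some $y$ with $0<y\le\log(1+1/a)$, and
$$0\le h_\alpha(a)-H_\alpha(\pi_a)\le\frac{\alpha'}a .$$
The first inequality is strict unless $\alpha=\infty$ and $a\in\N$. For $a<1$, we also have $h_\alpha(a)\le\alpha'(a-a\log a)$.

\begin{proof}
Let $g(y)$ be the convex function minimized in \eqref{defh}. Suppose first that $\alpha<\infty$. Then $g'(y)=\E K-a$, where $K$ has law proportional to $(\lambda^k/k!)^\alpha$ and $\lambda=ae^y$. Shifting the summation index gives $\E K^\alpha=\lambda^\alpha$ and $\lambda^\alpha\,\E(K+1)^{-\alpha}\le1$. By Jensen's inequality, $\lambda-1\le\E K<\lambda$. Thus $-1\le g'(0)<0$ and $g'(\log(1+1/a))\ge0$. This locates the minimizer $y$, and convexity gives $0<g(0)-g(y)\le y\le1/a$.

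If $\alpha=\infty$ and $k=\lfloor a\rfloor$, the minimum is attained at $y=\log((k+1)/a)$, and $g(0)-g(y)=(a-k)y$. Finally, $\|\cdot\|_\alpha\ge\|\cdot\|_\infty$ gives $h_\alpha\le\alpha'h_\infty$, and $h_\infty(a)=a-a\log a$ for $a<1$.
\end{proof}

\begin{proof}[Proof of \eqref{lower}]
Let $S=\{i:1/d\le\mu_i\le d\}$ and $B=2\log(3d)$. For $i\in S$, let $y_i$ be the minimizer from Fact III for $a=\mu_i$. Then $0<y_i\le\log(1+d)\le B$ and $\sum_{i\in S}\mu_i\le e^B$. Let $X_S$ have the law given by Proposition \ref{flat}. Taking $\ell^\alpha$ norms in its conclusion, we get
$$H_\alpha(X_S)\ge\sum_{i\in S}h_\alpha(\mu_i)-220\,\alpha'\log^2(3d).$$
Let the other coordinates be independent Poisson variables with means $\mu_i$, independent of $X_S$. This only adds zero rows and columns to \eqref{local}, so $X$ is ULC. By Fact III, each of these coordinates has entropy at least $h_\alpha(\mu_i)-\alpha'(1+\log d)/d$. R\'enyi entropy is additive over independent components, and $1+\log d\le\log^2(3d)$, so \eqref{lower} follows.
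\end{proof}

\subsection{A small ball inequality}\label{sec:ball}

We now prove Lemma \ref{ball}. The idea is to reveal the Poisson points one at a time, and to adjust the intensity of the remaining points so as to offset each new one. This is in the spirit of the control formula for Poisson expectations in \cite{KL}, but the argument below is self-contained.

For $x\in\R^d$, $m\in[0,\infty)^d$ and $s>0$, let $\Sigma_m=\sum_jm_j\,a_j\otimes a_j$ and
\begin{gather*}
V(x)=-\Big\|\sum_j(x_j-\lambda_j)a_j\Big\|^2,\qquad\Phi(m)=\log\det(I+\Sigma_m),\\
E_s(m)=\sum_jm_j\Big(1+\log\frac{s\lambda_j}{m_j}\Big).
\end{gather*}
The function $\Phi$ is non-negative and concave, and $E_s(m)\le s|\lambda|$. For $x\in\N^d$, define
$$G_x(s)=\max_{m\ge0}\ \exp\big(V(x+m)-\Phi(m)+E_s(m)\big),$$
so that $e^{V(x)}\le G_x(s)\le e^{s|\lambda|}$. The maximum is attained because $E_s(m)\to-\infty$ as $|m|\to\infty$. Every maximizer has positive coordinates, because $\partial_jE_s\to+\infty$ as $m_j\downarrow0$. Hence it satisfies
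\begin{equation}\label{stat}
\nabla V(x+m)-\nabla\Phi(m)+\nabla E_s(m)=0.
\end{equation}

\head{Claim III} If $m$ is a maximizer for $G_x(s)$, then $s\lambda_i\,G_{x+e_i}(s)\ge m_i\,G_x(s)$ for every $i$.

\begin{proof}
Let $v=(I+\Sigma_m)^{-1}a_i$, $\kappa_j=\ip{a_j}v$ and $\delta_j=-m_j\kappa_j$. Since $|\kappa_j|\le1$, we have $m+\delta\ge0$. Also $a_i+\sum_j\delta_ja_j=a_i-\Sigma_mv=v$. Therefore
\begin{align*}
V(x+e_i+m+\delta)-V(x+m)&=\ip{\nabla V(x+m)}{e_i+\delta}-\|v\|^2,\\
-\Phi(m+\delta)+\Phi(m)&\ge-\ip{\nabla\Phi(m)}\delta,\\
E_s(m+\delta)-E_s(m)&=\ip{\nabla E_s(m)}\delta-\sum_jm_j\big((1-\kappa_j)\log(1-\kappa_j)+\kappa_j\big)\\
&\ge\ip{\nabla E_s(m)}\delta-\ip v{\Sigma_mv}.
\end{align*}
The last step uses $(1-\kappa)\log(1-\kappa)+\kappa\le\kappa^2$ for $\kappa\le1$. Now
$$\|v\|^2+\ip v{\Sigma_mv}=\ip{a_i}{(I+\Sigma_m)^{-1}a_i}=\partial_i\Phi(m).$$
Adding the three estimates and using \eqref{stat} twice, we obtain
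\[
\log\frac{G_{x+e_i}(s)}{G_x(s)}\ge\partial_iV(x+m)-\partial_i\Phi(m)=-\partial_iE_s(m)=\log\frac{m_i}{s\lambda_i}.\qedhere
\]
\end{proof}

Since $E_s(m)=E_1(m)+|m|\log s$, the function $\log G_x$ is convex in $\log s$. So $G_x$ is locally Lipschitz on $(0,\infty)$. Wherever it is differentiable, $G_x'(s)=|m|\,G_x(s)/s$ for any maximizer $m$. By Claim III,
$$G_x'(s)\le\sum_i\lambda_iG_{x+e_i}(s)\qquad\text{for almost every }s>0.$$
Maximizers satisfy $V(x)\le|\lambda|+|m|\log s$, so they tend to $0$ as $s\downarrow0$. Hence $G_x(0+)=e^{V(x)}$, and
$$G_x(s)\le e^{V(x)}+\int_0^s\sum_i\lambda_iG_{x+e_i}(t)\,dt.$$
Iterating this $n$ times gives
$$G_0(1)\le\sum_{|x|<n}e^{V(x)}\frac{\lambda^x}{x!}+\frac{|\lambda|^n}{n!}\,e^{|\lambda|}.$$
As $n\to\infty$, the right side tends to $e^{|\lambda|}\,\E e^{V(Y)}$. The choice $m=\lambda$ shows that $G_0(1)\ge e^{|\lambda|-\Phi(\lambda)}$. This proves Lemma \ref{ball}, and with it Theorem \ref{main}.\qed

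\section{The error term and strongly Rayleigh distributions}\label{sec:error}

In this section, $c$ and $C$ denote positive universal constants whose values may change. Partition the coordinates into blocks $I_1,\dots,I_r$, each of size at least $d/(2r)$. Let $\mu\in[\frac54,\frac74]^d$ be constant on each block, and put $y_j=\log(2/\mu_i)$ for $i\in I_j$. Let $X$ be ULC with mean $\mu$, and let $N=(N_1,\dots,N_r)$ be its vector of block sums.

\begin{lemma}\label{block}
There is a universal constant $C_0\ge1$ such that, for every $n$ in the support of $N$,
$$\log\frac{M(X)}{\Pi(\mu)}\ge\frac r2\log\frac dr-Cr+C_0\log\PP\{N=n\}-\ip y{n-\E N}.$$
\end{lemma}

\begin{proof}
Let $L=-\log\PP\{N=n\}$. Let $X'$ be $X$ conditioned on $N=n$, and let $m=\E X'$. By Jensen's inequality and Fact I(c), $\ip tm-L\le\sum_i\mu_i(e^{t_i}-1)$ for all $t$. Optimizing over $t$ gives
\begin{equation}\label{DL}
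\sum_iD_i\le L,\qquad\text{where }D_i=m_i\log\frac{m_i}{\mu_i}-m_i+\mu_i\ge0.
\end{equation}
Call $i$ \textit{bad} if $m_i\notin[\frac98,\frac{15}8]$. In that case $D_i\ge c(1+m_i)$. So if $b_j$ is the number of bad indices in $I_j$, then $\sum_jb_j\le CL$. We also have
\begin{equation}\label{tangent}
h_\infty(m_i)\le h_\infty(\mu_i)+y_j(m_i-\mu_i)+CD_i\qquad(i\in I_j).
\end{equation}
If $i$ is not bad, this holds because $h_\infty$ is concave on $[1,2]$ with derivative $\log(2/a)$. If $i$ is bad, it follows from $0\le h_\infty(a)\le a+1$, where the upper bound comes from $\ell(a)\le a\log(a+1)$.

Apply Lemma \ref{round} to $X'$, with $R$ the random rounding of $m$. The block sums of $R$ are independent and log-concave, and the $j$-th has variance at least $c(|I_j|-b_j)$. Every log-concave integer-valued $U$ satisfies $M(U)^2(1+\Var U)\le1$ \cite{A2}. Since $X'=R$ forces the block sums of $R$ to equal $n$, we get
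$$e^{-\sum_ih_\infty(m_i)}\le\PP\{X'=R\}\le M(X')\prod_{j=1}^r\frac C{\sqrt{1+|I_j|-b_j}}\le M(X')\prod_{j=1}^r\frac{Ce^{b_j/2}}{\sqrt{|I_j|}}.$$
Finally, $M(X')\le e^LM(X)$. Combining these bounds with \eqref{DL} and \eqref{tangent} proves the lemma.
\end{proof}

Put $w=y/C_0$ and $J(n)=\log\PP\{N=n\}-\ip w{n-\E N}$, and let $J^*=\sup_nJ(n)$. Lemma \ref{block} then reads
\begin{equation}\label{J}
\log\frac{M(X)}{\Pi(\mu)}\ge\frac r2\log\frac dr-Cr+C_0J^*.
\end{equation}

\begin{proof}[Proof of Theorem \ref{second}]
(i) Take $r=1$. Since $c\le w\le1$,
$$1\le\E(\E N+1-N)_+\le e^{J^*}\sum_{n\le\E N+1}(\E N+1-n)\,e^{w(n-\E N)}\le Ce^{J^*}.$$
Thus $J^*\ge-C$, and \eqref{J} gives the result.

(ii) Let $2\le r\le d$, and choose $\mu$ so that $y_1,\dots,y_r$ are equally spaced from $\log\frac87$ to $\log\frac85$. With $w_0=0$, we have $|w_j-w_l|\ge c/r$ for $0\le j<l\le r$.

Let $X$ be strongly Rayleigh with mean $\mu$. We use two facts from \cite[Section 4]{BBL}. Homogenization preserves real stability of polynomials with non-negative coefficients. Distinct coordinates of a strongly Rayleigh vector are non-positively correlated under every exponential tilt.

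By the first fact, the homogenized generating polynomial of $X$ is Lorentzian. Multiplying by a power of $z_0$ and applying $z_0^k\mapsto z_0^k/k!$ gives $P_m$ for large $m$. Since $P_{m-1}=\partial_0P_m$, the vector $X$ is ULC, and \eqref{J} applies. Moreover, if we add a coordinate $N_0$ that makes the total constant, then $(N_0,N_1,\dots,N_r)$ is strongly Rayleigh.

Let $\psi(s)=\log\E e^{-s\ip w{N-\E N}}$, and let the subscript $s$ refer to the corresponding tilted law of $N$. The covariance matrix of $(N_0,\dots,N_r)$ has zero row sums and non-positive off-diagonal entries. Hence
$$\psi''(s)=-\sum_{0\le j<l\le r}\Cov_s(N_j,N_l)\,(w_j-w_l)^2\ge\frac c{r^2}\max_j\Var_sN_j .$$
For $s\ge0$, we have $\psi(s)\ge0$ and $0\le\psi'(s)\le\ip w{\E N}\le d$. The mean value theorem for $\log(1+\psi')$ gives $s\in(0,\frac12)$ with
$$\psi''(s)\le2\log(1+d)\,\big(1+\psi'(s)\big).$$
An integer-valued variable of variance $v$ has Shannon entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$, as one sees by adding an independent uniform variable. So the Shannon entropy $\mathcal H$ of the tilted law of $N$ satisfies
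$$\mathcal H\le\frac r2\log\Big(Cr^2\log(1+d)\big(1+\psi'(s)\big)\Big).$$
Using $t-r\log(1+t)\ge-r\log r$ for $t\ge0$, we obtain
$$J^*\ge\E_sJ(N)=-\mathcal H+\psi(s)+(1-s)\psi'(s)\ge-\frac r2\log\big(Cr^3\log(1+d)\big).$$
Substituting into \eqref{J} gives
$$\log\frac{M(X)}{\Pi(\mu)}\ge\frac r2\Big(\log d-C\log r-C\log\log(3d)-C\Big).$$
Take $r=\lceil d^c\rceil$ with $c$ small enough. For large $d$ the right side is at least $r$, which proves (ii).
\end{proof}

\begin{thebibliography}{30}

\bibitem{ALOV} Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C. {\it Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids.} Proc. Amer. Math. Soc., 152, 1969--1981, 2024.

\bibitem{AO} Anari, N. and Oveis Gharan, S. {\it A generalization of permanent inequalities and applications in counting and optimization.} Proceedings of STOC, 2017.

\bibitem{A} Aravinda, H. {\it A note on the maximum probability of ultra log-concave distributions.} arXiv:2502.20486, 2025.

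\bibitem{A2} Aravinda, H. {\it Entropy-variance inequalities for discrete log-concave random variables via degree of freedom.} Discrete Mathematics, 347, 2024. arXiv:2212.09115.

\bibitem{BBL} Borcea, J., Br\"and\'en, P. and Liggett, T. M. {\it Negative dependence and the geometry of polynomials.} J. Amer. Math. Soc., 22, 521--567, 2009.

\bibitem{BH} Br\"and\'en, P. and Huh, J. {\it Lorentzian polynomials.} Annals of Mathematics, 192(3), 821--891, 2020.

\bibitem{CW} Chen, Z. and Wang, S. {\it High-dimensional ultra-log-concave distributions.} arXiv:2609.23994, 2026.

\bibitem{G} Gurvits, L. {\it On multivariate Newton-like inequalities.} Advances in Combinatorial Mathematics, Springer, 61--78, 2009.

\bibitem{GKL} Gurvits, L., Klein, N. and Leake, J. {\it From trees to polynomials and back again: new capacity bounds with applications to TSP.} Proceedings of ICALP, 2024. arXiv:2311.09072.

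\bibitem{GL} Gurvits, L. and Leake, J. {\it Unique minimizers for permanents, mixed discriminants, and log-concave polynomials.} arXiv:2609.21083, 2026.

\bibitem{JMNS} Jakimiuk, J., Murawski, D., Nayar, P. and S{\l}obodianiuk, S. {\it Log-concavity and discrete degrees of freedom.} Discrete Mathematics, 347(6), 114020, 2024.

\bibitem{J} Johnson, O. {\it Log-concavity and the maximum entropy property of the Poisson distribution.} Stochastic Process. Appl., 117(6), 791--802, 2007.

\bibitem{KL} Klartag, B. and Lehec, J. {\it Poisson processes and a log-concave Bernstein theorem.} Studia Mathematica, 247, 2019. arXiv:1802.04176.

\bibitem{MM} Marsiglietti, A. and Melbourne, J. {\it Concentration inequalities for log-concave sequences.} arXiv:2205.08293, 2022.

\bibitem{Pem} Pemantle, R. {\it Towards a theory of negative dependence.} J. Math. Phys., 41(3), 1371--1390, 2000.

\bibitem{W} Whitt, W. {\it Uniform conditional variability ordering of probability distributions.} J. Appl. Probab., 22, 619--633, 1985.

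\bibitem{Y} Yu, Y. {\it On the entropy of compound distributions on nonnegative integers.} IEEE Trans. Inform. Theory, 55(8), 3645--3650, 2009.

\end{thebibliography}
\end{document}
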